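# A short proof of the self-organization property of the one-dimensional Kohonen map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sadeghi's theorem says that the one-dimensional Kohonen algorithm orders its weights within a fixed time, with a probability bounded below uniformly in the initial state. We give a short direct proof. A long series of nearly equal stimuli rearranges the neurons by a simple combinatorial rule, and at most $3N$ such series order any state of $N$ neurons. No semi-continuity or compactness argument is needed, and the stimuli distribution need not have a density. We also show that the original statement is false in a boundary case, which we determine exactly. The proof covers all other cases.

**Keywords** Kohonen algorithm, Self-organization, Coinciding weights, Sorting.

## 1 Introduction

The one-dimensional Kohonen net has neurons $I=\{1,\dots,N\}$ with weights $X_i^n\in[0,1]$. The stimuli $v_1,v_2,\dots$ are independent, with a common distribution $P$ on $[0,1]$. The stimulus $v_{n+1}$ selects a winner $w$, a neuron whose weight is nearest to it, and the weights become

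$$X_i^{n+1}=X_i^n+\epsilon_n f_{wi}\,(v_{n+1}-X_i^n),\qquad i\in I. \tag{1}$$

As usual [5], the learning rate satisfies $0<\epsilon_n<1$. The neighborhood function has width $\mathbf k\ge1$:

$$f_{wi}=\gamma_{|w-i|},\qquad 1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{\mathbf k}>0,\qquad \gamma_d=0\ \text{ for } d>\mathbf k .$$

The organized states form the set $F=F^+\cup F^-$, where

$$F^+=\{0<x_1<\dots<x_N<1\},\qquad F^-=\{1>x_1>\dots>x_N>0\}.$$

We study the process up to the time $\tau_F$ at which it enters $F$. For the subsequent convergence phase see the survey [5].

Cottrell and Fort [4] proved self-organization for two neighbors, uniform stimuli and a constant learning rate. Bouton and Pagès [1] allowed non-uniform stimuli. Decreasing neighborhood functions were studied by Erwin et al. [6] and Flanagan [7, 8], and Budinich and Taylor [2] gave a simplified geometric account of Kohonen's ordering theorem.

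The closest work is that of Sadeghi [10]. His Theorem 1 allows neighborhood functions with flat parts, learning rates tending to zero and coinciding initial weights. His proof shows that trajectories are stable under perturbation, deduces that the probability of ordering is lower semi-continuous, and gains uniformity by compactness. It then separates coinciding weights and constructs ordering chains case by case.

Our proof has a single estimate, Lemma 1, which is uniform in the state from the outset. The rest is finite combinatorics. Several ideas come from earlier work. Keeping the stimuli in one small interval, or letting one neuron win repeatedly, is a familiar device [6, 7, 10]. From [10] we take the winner rule, the use of a third neuron to separate two others, and the plan of first moving neuron 1 to an end. The sweeps of Lemma 3 resemble the multisweep ordering algorithms of Corneil [3] and of Laurent and Seminaroti [9]. No result of these papers is used.

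Section 2 describes what happens when one neuron keeps winning. Section 3 proves the theorem and settles the boundary case. Section 4 contains closing comments.

## 2 Keeping the winner

We break ties as in [10]. Fix any ordering $o$ of $I$. If several neurons share the weight nearest to $v$, the winner is the last of them in $o$ when $v$ lies above that weight, and the first when $v$ lies below it. Stimuli that equal a weight, or have two different nearest weights, may be handled by any fixed rule.

It is convenient to add two auxiliary neurons $0$ and $N+1$. They have the fixed weights $0$ and $1$, they never win, and $f_{w0}=f_{w,N+1}=0$ for $w\in I$. Put $\bar I=\{0,\dots,N+1\}$.

A state $x$ defines a total order $\prec$ on $\bar I$: sort by increasing weight and break ties by $o$, with $0$ first and $N+1$ last. The winner is thus one of the neurons adjacent to the stimulus in this order.

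**Definition.** A neuron $w\in I$ is *$\delta$-exposed* if its weight differs by at least $\delta$ from that of its predecessor or that of its successor in $\prec$.

**Lemma 1.** *Suppose $\operatorname{supp}P=[0,1]$ and $\sum_n\epsilon_n=\infty$. For $n\ge0$ and $0<\delta\le1$ there are $n'>n$, $0<\delta'<\delta$ and $p>0$ with the following property. Whenever $X^n=x$ and $w$ is $\delta$-exposed in $x$, there is an event of probability at least $p$, determined by $v_{n+1},\dots,v_{n'}$, on which $x'=X^{n'}$ and its order $\prec'$ satisfy, for all $i,l\in\bar I$:*

*(a) If $f_{wi}=f_{wl}$, then $i\prec' l\iff i\prec l$, and $|x_i-x_l|\ge\delta$ implies $|x'_i-x'_l|\ge\delta'$.*

*(b) If $f_{wi}>f_{wl}$, then $i\prec' l\iff w\prec l$, and $|x'_i-x'_l|\ge\delta'$.*

We call this event a *run of $w$*. By (b), a neuron that is pulled harder than $l$ ends on the same side of $l$ as the winner.

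**Proof.** Put $A_t(\alpha)=\prod_{s=n}^{t-1}(1-\epsilon_s\alpha)$. For $1\ge\alpha>\beta\ge0$,

$$\frac{A_t(\alpha)}{A_t(\beta)}\le\prod_{s=n}^{t-1}\bigl(1-\epsilon_s(\alpha-\beta)\bigr)\longrightarrow0\qquad(t\to\infty).$$

Choose $n'$ so that at $t=n'$ this ratio is at most $\delta/6$ for all $\alpha>\beta$ in $\{\gamma_0,\dots,\gamma_{\mathbf k},0\}$. Set $\delta'=\delta A_{n'}(1)/12$.

Divide $[0,1]$ into equal cells of length at most $\delta'/2$, and let $q>0$ be the least probability of an open cell. Every subinterval of $[0,1]$ of length $\delta'$ contains such a cell. Set $p=q^{\,n'-n}$.

Suppose the gap of length at least $\delta$ lies above $w$; the other case is its mirror image. Put $c=x_w+\delta/3$, and take the event

$$v_{n+1},\dots,v_{n'}\in[c,c+\delta'].$$

Its probability is at least $p$. We show by induction that on this event $w$ wins every step.

Assume that $w$ has won all steps from time $n$ to time $t\le n'$. Write $a_i=A_t(f_{wi})$, so that $a_i\ge a_w\ge12\delta'/\delta$. By (1),

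$$X_i^t=c+a_i(x_i-c)+e_i,\qquad 0\le e_i\le\delta', \tag{2}$$

because $e_i$ starts at $0$ and each step replaces it by a convex combination of $e_i$ and $v-c$. Hence, for $v\in[c,c+\delta']$ and any $l$ that followed $w$ at time $n$,

$$0<\tfrac13a_w\delta-\delta'\le v-X_w^t\le\tfrac13a_w\delta+\delta'<\tfrac23a_w\delta-\delta'\le X_l^t-v .$$

The neurons that preceded $w$ at time $n$ still precede it. Indeed, every stimulus so far lay above the weight of $w$, and $f_{wi}\le1$, so for these neurons $X_w^{s+1}-X_i^{s+1}\ge(1-\epsilon_s)(X_w^s-X_i^s)$. Thus $w$ wins the next step as well. This completes the induction, and we may use (2) with $t=n'$.

In case (a), the weights of $i$ and $l$ undergo the same increasing affine map, whose slope is $a_i\ge\delta'/\delta$.

In case (b), $x'_l-x'_i$ differs from $a_l(x_l-c)$ by at most $a_i+\delta'\le a_l\delta/4$, while $|a_l(x_l-c)|\ge a_l\delta/3$. So $x'_l-x'_i$ has the sign of $x_l-c$, and its modulus is at least $a_l\delta/12\ge\delta'$. Finally, $x_l>c$ if and only if $w\prec l$. □

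## 3 Self-organization

We use three rounds of runs. The first exposes every neuron (Lemma 2). The second moves neuron 1 to an end, and the third sorts (Lemma 3).

Let $r$ be the smallest index $r\ge1$ with $\gamma_{r+1}<\gamma_r$. Then $r\le\mathbf k$ and $\gamma_1=\dots=\gamma_r>\gamma_{r+1}$. If $N\ge2r+1$, then

$$\text{for any } i<l \text{ in } I,\ \text{ some } w\in I \text{ is within distance } r \text{ of exactly one of } i,l. \tag{3}$$

To see this, take $w=l+r$ if $l\le r+1$, and $w=\max(1,i-r)$ otherwise. In particular, the symmetric matrix $(f_{wi})_{w,i\in I}$ then has distinct rows.

For $S\subset I$, call a state $x$ *$(S,\delta)$-separated* if $|x_i-x_l|\ge\delta$ whenever $i,l\in\bar I$ and $f_{wi}\ne f_{wl}$ for some $w\in S$. Every state is $(\emptyset,\delta)$-separated. By Lemma 1, a run of $w$ turns an $(S,\delta)$-separated state into an $(S\cup\{w\},\delta')$-separated one.

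**Lemma 2.** *Suppose $(f_{wi})_{w,i\in I}$ has distinct rows, $0<\delta\le1/(N+1)$ and $x$ is $(S,\delta)$-separated. If $S$ contains all $\delta$-exposed neurons, then any two of $x_0,\dots,x_{N+1}$ differ by at least $\delta$. Consequently every neuron of $I$ is $\delta$-exposed, and $S=I$.*

**Proof.** List $\bar I$ in the order $\prec$, and cut the list into blocks at every gap of length at least $\delta$. There is at least one cut, since the $N+1$ gaps add up to $1$. For $w\in S$, the function $i\mapsto f_{wi}$ is constant on each block.

A neuron $w\in I$ next to a cut is $\delta$-exposed, so it lies in $S$. As $f_{ww}=1$, its block contains neither $0$ nor $N+1$. Therefore $\{0\}$ and $\{N+1\}$ are blocks, and both ends of every other block lie in $S$.

Let $i,l$ be the ends of one of these other blocks. For any $u\in I$, let $w$ be an end of the block of $u$. Since $i,w,l\in S$,

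$$f_{iu}=f_{iw}=f_{wi}=f_{wl}=f_{lw}=f_{lu}.$$

Rows $i$ and $l$ coincide, so $i=l$. Every block is therefore a single neuron. □

**Lemma 3.** *Suppose $N\ge2r+1$. Successive runs of*

$$r+2,\ r+3,\ \dots,\ N,\qquad 1,\ 2,\ \dots,\ N$$

*turn any order of $I$ into $1\prec\dots\prec N$ or its reverse.*

**Proof.** Rules (a) and (b) are unaffected by reversing all orders, so we may assume that initially $1\prec r+2$.

*First sweep.* We claim that after the run of $w$, neuron 1 precedes every $i\in I$ with $2\le i\le w+1$. Before this run $1\prec w$, by assumption or by induction. So by (b), every $i$ with $f_{wi}>f_{w1}$ follows 1 afterwards. This includes all $i$ with $|i-w|\le r$, which settles both the case $w=r+2$ and the neuron $i=w+1$. For $w>r+2$ and $2\le i\le w$, we already have $1\prec i$, and $f_{wi}\ge f_{w1}$, so (a) or (b) preserves this relation. The claim follows, and at the end of the sweep neuron 1 is first in $I$.

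*Second sweep.* Call a pair of neurons *correct* if the smaller index precedes the larger. Call $w$ *ready* if $\{w,l\}$ is correct whenever $|w-l|>r$. We claim:

> The run of a ready neuron $w$ spoils no correct pair, and it leaves correct every pair $\{i,l\}$ with $|w-i|\le r<|w-l|$.

By (a), it suffices to consider pairs with $f_{wi}>f_{wl}$. If $|w-l|\le r$, then $i=w$, and (b) changes nothing. If $|w-l|>r$, then (b), readiness and $|w-i|<|w-l|$ give in turn

$$i\prec' l\iff w\prec l\iff w<l\iff i<l .$$

This proves the claim.

Neuron 1 is ready after the first sweep. By induction, each later $w$ is ready when its turn comes: the pair $\{w,l\}$ was made correct by the run of $w-1$ if $l>w+r$, and by the run of $l$ if $l<w-r$. So the claim applies to all $N$ runs, and by (3) every pair ends up correct. □

**Theorem 1.** *Let $\operatorname{supp}P=[0,1]$ and $\sum_n\epsilon_n=\infty$. Assume that some $\mathbf j\in\{0,\dots,\mathbf k\}$ satisfies $\gamma_{\mathbf j+1}<\gamma_{\mathbf j}$ and $N\ge2\mathbf j+1$, with $\mathbf j\ge1$ if $N\ge3$. Then there are $\theta>0$ and $T\in\mathbb N$ such that, for every $x\in[0,1]^N$ and every ordering $o$,*

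$$\mathbf P(X^T\in F\mid X^0=x)>\theta .$$

**Proof.** The rows of $(f_{wi})_{w,i\in I}$ are distinct. For $N\ge3$ this follows from (3), since $r\le\mathbf j$. For $N\le2$ it follows from $\gamma_1<1$.

Start from $n_0=0$ and $\delta_0=1/(N+1)$. Let $n_{m+1},\delta_{m+1},p_m$ be the numbers that Lemma 1 assigns to $n_m,\delta_m$. They depend on neither $x$ nor $o$. We prescribe one run from each time $n_m$ to $n_{m+1}$. The state at time $n_m$ is then $(S,\delta_m)$-separated, where $S$ is the set of neurons that have had a run.

While $S\ne I$, Lemma 2 shows that some neuron outside $S$ is $\delta_m$-exposed. Give the next run to the one with the smallest index. After $N$ runs, $S=I$.

From then on, Lemma 2 shows that at each time $n_m$ the weights of $I$ are distinct and lie in $(0,1)$, and that every neuron is $\delta_m$-exposed. If $N\le2$, the state is already in $F$. Otherwise we prescribe the runs of Lemma 3, which take it to $F$.

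The total number $M\le3N$ of runs depends only on $N$ and $r$. Given the past, the run starting at $n_m$ has probability at least $p_m$. So we may take $T=n_M$ and $\theta=\frac12p_0\cdots p_{M-1}$. □

The quantity $P_x(\tau_F\le T)$ of [10] is the minimum of the above probability over the orderings compatible with $x$. It therefore exceeds $\theta$ too.

**Theorem 2.** *If, in addition, $\epsilon_n$ is constant, then $\mathbf P(\tau_F>mT\mid X^0=x)\le(1-\theta)^m$ for all $x$, $o$ and $m$. In particular, $\tau_F$ is finite with probability one.*

**Proof.** For fixed $o$ the process is a homogeneous Markov chain. Apply Theorem 1 at the times $0,T,2T,\dots$ □

Theorem 1 of [10] is stated without the proviso "$\mathbf j\ge1$ if $N\ge3$". Since $\mathbf j=r$ is admissible when $N\ge2r+1$, the proviso removes only cases with $3\le N\le2r$. One example is $N=3$, $\mathbf k=2$, $\gamma_1=\gamma_2=\frac12$, $\mathbf j=0$. The conclusion is false in every one of these cases.

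**Proposition 1.** *If $3\le N\le2r$, there is a non-empty open set of initial states from which $F$ is never reached.*

**Proof.** We first check the known fact that $F^+$ is absorbing, whichever nearest neuron $w$ wins. Let $x\in F^+$ and $w\le i<N$. Then $v<x_{i+1}$ and $f_{wi}\ge f_{w,i+1}$, so the next state $x'$ satisfies

$$x'_{i+1}-v\ge(1-\epsilon_nf_{wi})(x_{i+1}-v)>(1-\epsilon_nf_{wi})(x_i-v)=x'_i-v .$$

The case $i<w$ is symmetric, and the weights stay in $(0,1)$.

Now put $h=\lfloor N/2\rfloor$. Every neuron other than $h$ and $h+1$ is at a distance between $1$ and $r$ from each of them. Exchanging the labels $h$ and $h+1$ therefore leaves $f$ unchanged. So the image of $F^+$ under this exchange is also absorbing. It is open, and it is disjoint from $F$ because $N\ge3$. □

**Remark 1.** Theorem 2 of [10] is printed with a deterministic bound on $\tau_F$. It has to be read as almost sure finiteness, as in the abstract of that paper. Indeed, take $N\ge\mathbf k+4$ and distinct weights whose last three are not monotone. The proof of Lemma 1 lets neuron 1 win arbitrarily long with positive probability, and meanwhile those three weights do not move.

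**Remark 2.** Finitely many rates $\epsilon_n=1$ do no harm, since Theorem 1 is uniform in the state and can be applied after the last of them. Some restriction is necessary: if $\epsilon_n\equiv1$, $\gamma_1=1$ and $N\ge2$, two weights coincide after every step.

## 4 Conclusion

The uniform bound follows from one estimate on runs and a sorting argument with at most $3N$ runs. The hypotheses in [10] that $P$ is absolutely continuous and that $\epsilon_n$ is non-increasing were not used. The constants $T$ and $\theta$ come from an explicit recursion, and $T$ does not depend on $P$. For $N\ge3$, Theorem 1 and Proposition 1 show that the condition $N\ge2r+1$ is necessary and sufficient.

The proof uses the symmetry of the neighborhood function, which is part of the model in [10]. We have not treated the asymmetric variant mentioned in a remark there.

## Nomenclature

| Symbol | Meaning |
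|---|---|
| $I$, $\bar I$ | The neurons, without and with the two auxiliary ones |
| $F$, $\tau_F$ | The organized states and their hitting time |
| $f_{wi}$, $\gamma_d$, $\mathbf k$ | The neighborhood function, its values and its width |
| $r$ | The smallest index $r\ge1$ with $\gamma_{r+1}<\gamma_r$ |
| $o$ | The ordering that breaks ties |
| $\prec$ | The order of the neurons by weight |
| $S$ | The neurons that have had a run |
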